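# From Pairwise Distinguishability to One Robust Classifier: A Logarithmic Price in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-based sequential tests decide which of $K$ distributions, known only through offline samples, generates a data stream. Their guarantees assume a *separable* classifier: under every class, the correct label must be the most likely output. We derive separability from pairwise distinguishability and determine its cost in robustness.

Suppose every two distributions are distinguished with advantage $\varepsilon$ by some member of a binary family of VC dimension $V$. Then $O((V+\log^2K\log(K/\delta))/\varepsilon^2)$ offline samples per class yield, with probability $1-\delta$, a randomized classifier that stays separable under every training–testing mismatch of size $c\varepsilon/\log K$. On this event, its scores give a level-$\alpha$ power-one test with expected stopping time $O(\log^2K\log(K/\alpha)/\varepsilon^2)$.

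In total variation, the tolerance $\varepsilon/\log K$ is optimal in the worst case when $\varepsilon\le1/K$. Even at $\varepsilon=0.9$, the worst-case tolerance is $O(\sqrt{\log\log K/\log K})$.

The main step is geometric: in every normed space, the nearest of $K$ points is approximated within a factor $O(\log K)$ by maximizing over $K$ affine functions. As a consequence, the best total variation oracle constant attainable by minimizing an additive loss over $K$ candidates is $\Theta(\log K)$.

## 1 Introduction

Since Wald [2] and Armitage [3], the standard sequential test has kept one running score per hypothesis and stopped when one score is far enough ahead. With known distributions, the scores are log-likelihoods. Hsu and Shekhar [1] carry this design over to distributions specified only by offline data. They train a multi-class classifier and count its predictions on the stream.

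Their analysis assumes that each row of the confusion matrix has its largest entry on the diagonal, by a margin $\Delta$. Their sufficient offline sample size grows as $\Delta^{-2}$, and their tolerated mismatch in total variation is $\Delta/2$.

Accurate training does not ensure this assumption. If $P_0$ and $P_2$ have disjoint supports and $P_1=(P_0+P_2)/2$, the Bayes classifier never predicts label 1. Training does provide a binary classifier for each pair of distinguishable classes. The difficulty is that $\binom K2$ pairwise comparisons need not be differences of $K$ scores. We therefore ask two questions:

1. Can pairwise classifiers always be merged into one separable classifier?
2. How much tolerance to mismatch must be lost in doing so?

Testing from offline samples goes back to Gutman [4], and its binary minimax theory, including classifier-based tests, is developed in [5, 6]. For two hypotheses, Huber [7] showed that one clipped score is optimally robust. For many hypotheses, the standard robust procedures are tournaments of pairwise tests [8, 9]. They tolerate a constant fraction of the separation $\varepsilon$, but they do not maximize an additive score. The closest result we know for additive scores is due to Gopi et al. [10]. For known densities, their smoothed likelihood tolerates a mismatch of order $\varepsilon^2/\log K$.

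Separability also appears in other fields. A separable classifier is a strongly envy-free division of the sample space. Such a division exists for pairwise distinct atomless measures [12], and envy margins for dissimilar agents are studied in [13]. The link between cake cutting and confusion matrices is discussed in [14]. Partitions defined by maximizing expected scores are the power diagrams of elicitation theory [15]. To our knowledge, these works do not answer the second question.

| Procedure | Running statistics | Tolerated mismatch |
|---|---|---|
| Pairwise tournament [8] | $\binom K2$ | below $\varepsilon/2$ |
| Deterministic separable classifier [1] | $K$ | below $\Delta/2$, which can be $O(\varepsilon^2/K+\varepsilon/K^2)$ |
| Smoothed likelihood [10] | $K$ | $\Omega(\varepsilon^2/\log K)$ |
| This paper | $K$ | $\Omega(\varepsilon/\log K)$, optimal among score maximizers for $\varepsilon\le1/K$ |

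*Table 1: Tolerance for $K$ distributions at pairwise total variation distance at least $\varepsilon$.*

For the first question, we show that $K$ points in any normed space admit affine scores whose differences separate every pair, each within a factor $O(\log K)$ of its best margin. Convex duality turns a failure of this statement into a circulation on the labels. A directed version of the localization of electrical flows [17, 18] then excludes that circulation.

For the second question, electrical currents on graphs of large girth show that the logarithm is necessary at small separations. A second construction gives an unbounded loss even for nearly disjoint distributions. At constant separation, a gap remains between our upper and lower bounds.

**Organization.** Section 2 sets up the problem. Section 3 gives the scores, the stopping rule and the converse results. Section 4 applies them to hypothesis selection. Proofs of the main results are in the appendices.

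## 2 Problem Formulation

Let $\mathcal L=\{0,\dots,L\}$ and $K=L+1\ge2$. Offline, we observe $N$ independent samples from each of the unknown distributions $P_0,\dots,P_L$ on a space $\mathcal X$. We write $Pf=\int f\,dP$. Logarithms are natural, $c$ and $C$ denote positive universal constants, and
$$D:=17\log K .$$

Fix a family $\mathcal H$ of measurable functions $\mathcal X\to\{0,1\}$, and define
$$d_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|Ph-Qh|\le \mathrm{TV}(P,Q).$$
Equality holds when $\mathcal H$ contains all indicators. The tuple is **$\varepsilon$-distinguishable** if $d_{\mathcal H}(P_i,P_j)\ge\varepsilon$ for all $i\ne j$.

The stream $X_1,X_2,\dots$ has **label $\theta$ and mismatch $\eta$** if the law of each $X_t$, given the offline data and the past, is within $d_{\mathcal H}$-distance $\eta$ of $P_\theta$. The mismatch may thus vary adversarially over time. We test $H_0:\theta=0$ against $H_1:\theta\neq0$. As in [1], level and power are evaluated conditionally on the offline data.

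A **classifier** outputs label $i$ with probability $g_i(x)$. Its **margin** is
$$\Delta(g)=\min_{i\ne j}P_i(g_i-g_j),$$
and it is **separable** if $\Delta(g)>0$. More generally, bounded measurable scores $f=(f_i)_{i\in\mathcal L}$ **tolerate mismatch $\eta$** if
$$Qf_i>Qf_j\qquad\text{whenever } i\ne j\text{ and } d_{\mathcal H}(Q,P_i)\le\eta .$$

Scores and randomized classifiers are interchangeable for this purpose. Let $\bar f=K^{-1}\sum_if_i$, and let $b>0$ satisfy $\bar f-f_i\le b$ for all $i$. Then
$$g_i=\frac1K+\frac{f_i-\bar f}{Kb}\tag{1}$$
is a classifier, and $g_i-g_j=(f_i-f_j)/(Kb)$.

**Remark 2.1 (Deterministic classifiers).** Suppose $g$ is deterministic with margin $\Delta>0$. Then $(P_i-P_j)(g_i-g_j)\ge2\Delta$. The tuple is therefore $\Delta$-distinguishable whenever $\mathcal H$ contains the $g_i$, so our assumption is weaker than that of [1].

Such a classifier cannot tolerate total variation mismatch $\Delta/2$. For a pair attaining the margin, moving mass $\Delta/2$ from $\{g_i=1\}$ to $\{g_j=1\}$ creates a tie.

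## 3 Main Results

Section 3.1 constructs the scores, and Section 3.2 learns them from offline data and builds the test. Section 3.3 studies how much must be lost as the number of classes grows.

### 3.1 A common system of scores

**Theorem 3.1.** Let $y_0,\dots,y_L$ be distinct points of a real normed space $E$. There are affine functions $F_i(y)=\langle w_i,y\rangle+c_i$, with $w_i\in E^*$, such that for all $i\ne j$,
$$F_i(y_i)-F_j(y_i)\ \ge\ d_{ij}^2+\frac{b_{ij}^2}{4D^2},\tag{2}$$
where $d_{ij}=\|y_i-y_j\|$ and $b_{ij}=\|w_i-w_j\|_*$. Consequently, for every $y\in E$,
$$F_i(y)-F_j(y)\ \ge\ b_{ij}\Big(\frac{d_{ij}}D-\|y-y_i\|\Big),\qquad 2d_{ij}\le b_{ij}\le2D^2d_{ij}.\tag{3}$$

The proof is in Appendix B. By (3), the hyperplane $\{F_i=F_j\}$ is at distance at least $d_{ij}/D$ from both $y_i$ and $y_j$. A hyperplane chosen for this pair alone would achieve $d_{ij}/2$. The loss does not depend on the norm, the dimension, or the ratio of the largest distance to the smallest.

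### 3.2 The proposed stopping rule and analysis

#### 3.2.1 Proposed stopping rule

Split each offline sample into two halves, and proceed as follows.

1. For each pair $i<j$, choose $h_{ij}\in\mathcal H$ to maximize the absolute difference of empirical means on the first halves. Put $\Phi(x)=(h_{ij}(x))_{i<j}$.
2. Let $y_i$ be the empirical mean of $\Phi$ on the second half of sample $i$.
3. Solve (2) for these points in the $\ell_\infty$ norm, whose dual is $\ell_1$. This is a convex feasibility problem in $O(K^3)$ variables. Put $f_i=F_i\circ\Phi$.

If two of the $y_i$ coincide, the test never stops. Otherwise let $\rho_{ij}=d_{ij}/(2D)$ and $S_t(i)=\sum_{s\le t}f_i(X_s)$. In the manner of Armitage [3], say that label $j$ **wins at time $t$** if
$$S_t(j)-S_t(i)\ \ge\ \frac{b_{ij}}{8\rho_{ij}}\log\frac K\alpha\qquad\text{for all }i\ne j .$$
Let $\tau$ be the first time a nonzero label wins, and let $\hat\theta$ be that label. The procedure does not need to know $\varepsilon$.

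#### 3.2.2 Theoretical analysis of the proposed test

**Theorem 3.2.** Let $\alpha,\delta\in(0,1)$. Suppose $\mathcal H$ has VC dimension $V$, the tuple is $\varepsilon$-distinguishable, and
$$N\ \ge\ C\,\frac{V+\log^2K\,\log(K/\delta)}{\varepsilon^2}.$$
Put $\eta=\varepsilon/(12D)$. With probability at least $1-\delta$ over the offline data, the following statements hold.

- **Separability.** The classifier (1), with $b=\max b_{ij}$, tolerates mismatch $\eta$. Its margin is at least $\varepsilon^2/(36KD^2)$ on every tuple $(Q_i)$ with $d_{\mathcal H}(Q_i,P_i)\le\eta$ for all $i$.
- **Under $H_0$.** Every stream with label $0$ and mismatch $\eta$ satisfies $\mathbb P(\tau<\infty)\le\alpha$.
- **Under $H_1$.** Every stream with label $\theta\ne0$ and mismatch $\eta$ satisfies $\mathbb P(\tau<\infty)=1$, $\mathbb P(\hat\theta\ne\theta)\le\alpha$, and
$$\mathbb E[\tau]\le\frac{C\log^2K\,\log(K/\alpha)}{\min_{j\ne\theta}d_{\mathcal H}(P_\theta,P_j)^2}.$$

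The proof is in Appendix C. The first statement supplies the assumption of [1], with the classifier's random seed treated as part of the observation.

### 3.3 Role of the number of classes

We now take $d_{\mathcal H}=\mathrm{TV}$ and let the designer know the distributions. For each tuple, take the supremum of the mismatch tolerated by a classifier. Let $\eta^*(K,\varepsilon)$ be the infimum of this quantity over all $\varepsilon$-distinguishable $K$-tuples. Define $\Delta^*(K,\varepsilon)$ in the same way for the margin.

**Theorem 3.3 (Tolerance).** For $K\ge2$ and $0<\varepsilon\le0.9$,
$$\frac{\varepsilon}{17\log K}\ \le\ \eta^*(K,\varepsilon)\ \le\ C\varepsilon\min\left\{\frac1{\log\min(K,1/\varepsilon)},\ \sqrt{\frac{\log\log(3K)}{\log K}}\right\}.$$
In particular, $\eta^*(K,\varepsilon)=\Theta(\varepsilon/\log K)$ for $\varepsilon\le1/K$.

The proof is in Appendix D. The upper bound covers arbitrary scores and concerns their exact expectations. More offline data, a richer classifier family, or a longer stream therefore cannot help a rule that selects the largest average score.

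**Proposition 3.4 (Margin).** For $K\ge2$ and $0<\varepsilon\le1/4$,
$$\Delta^*(K,\varepsilon)=\Theta\Big(\frac{\varepsilon^2}K+\frac{\varepsilon}{K^2}\Big).$$

The proof is in Appendix E.

**Remark 3.5.** The margin can greatly understate what is achievable. For $K\ge1/\varepsilon$, there are tuples on which every classifier has margin $O(\varepsilon^2/K)$. An offline bound of order $V/\Delta^2$ is then at least of order $VK^2/\varepsilon^4$, and deterministic classifiers tolerate only $O(\varepsilon^2/K)$. In Theorem 3.2, both sample size and tolerance depend on $K$ only through logarithms.

## 4 Extensions

Theorem 3.1 treats all distances simultaneously, so it also applies without a minimum separation. In this section the $P_i$ are known and distinct, $Q$ is arbitrary, and $\mathrm{OPT}=\min_i\mathrm{TV}(Q,P_i)$.

Let $p_i$ be densities with respect to a common measure. Let $\Phi$ list the indicators of the Scheffé sets $\{p_i>p_j\}$, $i<j$, and put $y_i=P_i\Phi$. Then
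$$\|y_i-y_j\|_\infty=\mathrm{TV}(P_i,P_j),\qquad\|Q\Phi-y_i\|_\infty\le\mathrm{TV}(Q,P_i).\tag{4}$$
Let $f_i=F_i\circ\Phi$ be the resulting scores.

### 4.1 Robust selection with an additive loss

Minimum distance estimation selects a candidate within $3\,\mathrm{OPT}$ of $Q$, up to sampling error [8]. We can now determine the corresponding constant for M-estimators.

Let $\kappa(K)$ be the infimum of the numbers $\kappa$ with the following property. Every $K$-tuple admits bounded losses $\ell_i(x)$ such that, for every $Q$, every minimizer $j$ of $Q\ell_j$ satisfies $\mathrm{TV}(Q,P_j)\le\kappa\,\mathrm{OPT}$.

**Corollary 4.1.** We have $c\log K\le\kappa(K)\le1+17\log K$. Moreover, given $n$ independent samples from $Q$, a maximizer $j$ of $\sum_tf_j(X_t)$ satisfies, with probability at least $1-\delta$,
$$\mathrm{TV}(Q,P_j)\le(1+D)\,\mathrm{OPT}+D\sqrt{\frac{\log(K^2/\delta)}{2n}} .$$

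*Proof.* Let $i$ attain $\mathrm{OPT}$. If $F_j(y)\ge F_i(y)$, then (3) gives $d_{ij}\le D\|y-y_i\|_\infty$. Take $y=Q\Phi$ and use (4) and the triangle inequality to obtain $\kappa(K)\le1+D$. For the finite-sample bound, take $y$ to be the empirical mean of $\Phi$, and apply Hoeffding's inequality to each coordinate.

For the converse, apply Theorem 3.3 with $\varepsilon=1/K$. It gives a tuple and a number $\eta\le C\varepsilon/\log K$ such that, for any losses, some $Q$ within $\eta$ of some $P_i$ has a minimizer $j\ne i$. Hence $\kappa(K)\ge\max\{1,(\varepsilon-\eta)/\eta\}\ge c\log K$. ∎

The first step of this proof works in every normed space: a maximizer of $F_j(y)$ is a $(1+D)$-approximate nearest neighbor of $y$.

### 4.2 Selection from linearly many fixed queries

The scores also reduce the number of statistics that must be specified before seeing the data.

**Corollary 4.2.** There are $O(K)$ functions $\mathcal X\to[0,1]$, depending only on the tuple, with the following property. From estimates of their $Q$-means with errors at most $\nu$, one can select $j$ such that
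$$\mathrm{TV}(Q,P_j)\le(1+D)\,\mathrm{OPT}+C\nu\log^2K .$$

*Proof.* Apply Fact A.4 to the metric $b_{ij}$, obtaining a graph with $O(K)$ edges and stretch $s=O(\log K)$. For each edge $(k,l)$, query $(f_k-f_l)/b_{kl}$, shifted into $[0,1]$.

Choose $u\in\mathbb R^K$ such that each $u_k-u_l$ is within $\nu b_{kl}$ of the resulting estimate of $Q(f_k-f_l)$. Such a vector exists, since $(Qf_k)_k$ is one. Summing along paths gives
$$|u_i-u_j-Q(f_i-f_j)|\le2s\nu b_{ij}\qquad\text{for all }i,j.$$
If $j$ maximizes $u_j$ and $i$ attains $\mathrm{OPT}$, then (3) and (4) give $d_{ij}\le D(\mathrm{OPT}+2s\nu)$. The triangle inequality finishes the proof. ∎

Each query can be answered by randomized response on its own group of users. This gives non-interactive locally private selection from $\tilde O(K/(\gamma^2\epsilon_p^2))$ users, for additive error $\gamma$ and privacy parameter $\epsilon_p\le1$. The protocol of [11] uses $\tilde O(K^{3/2})$ queries. Its approximation factor is constant, whereas ours is $O(\log K)$.

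## 5 Conclusion and Future Work

Once randomized classifiers are allowed, pairwise distinguishability suffices for classifier-based sequential testing. Merging all pairwise comparisons into one system of scores costs a factor $\Theta(\log K)$ in worst-case robustness.

We have not determined this factor at fixed separation in total variation. There it lies between orders $\sqrt{\log K/\log\log K}$ and $\log K$. We also do not know whether the factors $\log^2K$ in Theorem 3.2 are necessary.

## References

[1] C.-Y. Hsu and S. Shekhar. Classifier-based nonparametric sequential hypothesis testing. arXiv:2603.20135, 2026.

[2] A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.

[3] P. Armitage. Sequential analysis with more than two alternative hypotheses, and its relation to discriminant function analysis. *J. Roy. Statist. Soc. B*, 1950.

[4] M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inform. Theory*, 1989.

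[5] P. R. Gerber and Y. Polyanskiy. Likelihood-free hypothesis testing. arXiv:2211.01126.

[6] P. R. Gerber, Y. Han and Y. Polyanskiy. Minimax optimal testing by classification. arXiv:2306.11085.

[7] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[8] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[9] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

[10] S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

[11] G. Kamath, A. F. Pour, M. Regehr and D. P. Woodruff. Query-efficient locally private hypothesis selection via the Scheffé graph. 2025.

[12] J. B. Barbanel. *The Geometry of Efficient Fair Division*. Cambridge University Press, 2005.

[13] E. Gagushin, M. Mertzanidis and A. Psomas. On the existence of fair allocations for goods and chores under dissimilar preferences. Preprint, 2025.

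[14] M. Favier and T. Calders. Cherry on the cake: fairness is NOT an optimization problem. arXiv:2406.16606.

[15] N. Lambert and Y. Shoham. Eliciting truthful answers to multiple-choice questions. *ACM EC*, 2009.

[16] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *J. Math. Econom.*, 1987.

[17] A. Schild, S. Rao and N. Srivastava. Localization of electrical flows. *SODA*, 2018.

[18] O. Gurel-Gurevich, A. Nachmias and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[19] G. A. Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 1982.

[20] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

## A Additional Background

**Fact A.1 (Hoeffding and Ville).** Let $(Z_t)$ be adapted, take values in an interval of length 1, and have conditional means at most $-\rho<0$. Then $\exp(8\rho\sum_{t\le n}Z_t)$ is a supermartingale, and for $A>0$,
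$$\mathbb P\Big(\sup_n\sum_{t\le n}Z_t\ge\frac A{8\rho}\Big)\le e^{-A},\qquad\mathbb P\Big(\sum_{t\le n}Z_t\ge-\frac{n\rho}2\Big)\le e^{-n\rho^2/2}.$$

**Fact A.2 (Uniform convergence [8]).** Let $\mathcal H$ have VC dimension $V$ and satisfy the usual measurability conditions, which we assume. The empirical measure $\hat P$ of $n$ samples satisfies $d_{\mathcal H}(\hat P,P)\le C\sqrt{(V+\log(2/\delta))/n}$ with probability at least $1-\delta$.

**Fact A.3 (Margulis [19]).** For an odd prime $p$, consider the Cayley graph of $\mathrm{SL}_2(\mathbb F_p)$ generated by $\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\begin{pmatrix}1&0\\2&1\end{pmatrix}$. It is connected and 4-regular, has fewer than $p^3$ vertices, and has girth at least $c\log p$.

This graph is edge-transitive, because conjugation by $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ exchanges the generators.

**Fact A.4 (Spanners [20]).** Every metric on $K\ge2$ points has a graph on those points with $O(K)$ edges whose shortest-path distances are at most $2\lceil\log K\rceil$ times the original distances.

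## B Proof of Theorem 3.1

A *circulation* is a family $\lambda_{ij}\ge0$, $i\ne j$, with $\sum_j\lambda_{ij}=\sum_j\lambda_{ji}$ for each $i$. Its *edges* are the ordered pairs $e=(i,j)$ with $\lambda_e>0$. Write
$$\nabla\varphi(e)=\varphi_i-\varphi_j,\qquad\|u\|_\lambda^2=\sum_e\lambda_eu_e^2,\qquad\mathcal E(\varphi,\psi)=\sum_{i\ne j}\lambda_{ij}(\varphi_i-\varphi_j)\psi_i .$$

**Lemma B.1.** Let $\lambda$ be a circulation on $K$ vertices. For every edge $e$ there is $\varphi^e\in\mathbb R^K$ such that $\mathcal E(\varphi^e,\psi)=\nabla\psi(e)$ for all $\psi$. Moreover, for all nonnegative functions $u,v$ on the edges,
$$\sum_{e,e'}\lambda_e\lambda_{e'}u_ev_{e'}\,|\nabla\varphi^e(e')|\ \le\ 16\log K\,\|u\|_\lambda\|v\|_\lambda .\tag{5}$$

For symmetric $\lambda$, this is the localization of electrical flows. Schild, Rao and Srivastava [17] proved it with $O(\log^2K)$. The sharp symmetric bound, and the heat-kernel and entropy method that we follow, are due to Gurel-Gurevich, Nachmias and Sachdeva [18]. We need the directed case and prove it in Section B.1.

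**Step 1: Duality.** Circulations arise here as they do in the theory of cyclic monotonicity [16]. The functions
$$\Psi_{ij}(F)=d_{ij}^2+\frac{\|w_i-w_j\|_*^2}{4D^2}-\big(F_i(y_i)-F_j(y_i)\big)$$
are convex in $F$. Suppose no $F$ makes all of them negative. Then the set
$$\{z\in\mathbb R^{K(K-1)}:\ \text{for some }F,\ z_{ij}>\Psi_{ij}(F)\text{ for all }i\neq j\}$$
is open, convex and upward closed, and it excludes $0$. A separating hyperplane gives $\lambda\ge0$, $\lambda\ne0$, with
$$\sum_{i\ne j}\lambda_{ij}\Psi_{ij}(F)\ge0\qquad\text{for all }F.\tag{6}$$
Taking constant functions $F_i=c_i$ shows that the linear form $\sum\lambda_{ij}(c_i-c_j)$ is bounded above. It is therefore zero, so $\lambda$ is a circulation.

**Step 2: Violating (6).** Put $S=\|d\|_\lambda^2>0$. For each edge $e=(k,l)$, choose $s_e\in E^*$ of norm one with $\langle s_e,y_k-y_l\rangle=d_e$. Define $F$ by
$$w_i=\sum_e\lambda_ed_e\,\varphi^e_i\,s_e,\qquad c_i=0 .$$
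Applying the defining property of $\varphi^e$ to $\psi_i=\langle s_e,y_i\rangle$ gives
$$\sum_{i\ne j}\lambda_{ij}\langle w_i-w_j,y_i\rangle=\sum_e\lambda_ed_e^2=S .$$

The triangle inequality gives $b_{e'}\le\sum_e\lambda_ed_e|\nabla\varphi^e(e')|$. Hence (5), with $u=d$ and $v=b$, yields $\|b\|_\lambda\le16\log K\sqrt S$. It follows that
$$\sum_{i\neq j}\lambda_{ij}\Psi_{ij}(2F)\le S+\Big(\frac{16}{17}\Big)^2S-2S<0 .$$
This contradicts (6) and proves (2).

**Step 3: Consequences.** The right side of (2) is at least $b_{ij}d_{ij}/D$, and $F_i-F_j$ is $b_{ij}$-Lipschitz. This gives the first part of (3). Adding (2) for $(i,j)$ and $(j,i)$ gives
$$b_{ij}d_{ij}\ge\langle w_i-w_j,y_i-y_j\rangle\ge2d_{ij}^2+\frac{b_{ij}^2}{2D^2},$$
which implies both bounds on $b_{ij}$. ∎

### B.1 Proof of Lemma B.1

Discard vertices that meet no edge. We use repeatedly that $\sum\lambda_{ij}a_i=\sum\lambda_{ij}a_j$ for every vector $a$. In particular, $\mathcal E(\varphi,\varphi)=\frac12\|\nabla\varphi\|_\lambda^2$. The defining equation of $\varphi^e$ therefore determines $\nabla\varphi^e$ on all edges, and we may use a representation of it that depends on $u$ and $v$.

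By continuity and scaling, assume $u,v>0$ and $\|u\|_\lambda=\|v\|_\lambda=1$. Define a positive probability vector and a Markov generator by
$$\mu_i=\frac14\sum_{e\text{ incident to }i}\lambda_e(u_e^2+v_e^2),\qquad(A\varphi)_i=\frac1{\mu_i}\sum_j\lambda_{ij}(\varphi_j-\varphi_i).$$
Then $\mu$ is stationary and $\mathcal E(\varphi,\psi)=\langle-A\varphi,\psi\rangle_\mu$. The adjoint $A^*$ in $L^2(\mu)$ is the generator of the reversed circulation.

Let $p_t(i,z)=e^{tA}(i,z)/\mu_z$. Both $p_t(\cdot,z)$ and $p_t(z,\cdot)$ are probability densities with respect to $\mu$. They start from $\mathbf 1_z/\mu_z$ and evolve under $A$ and $A^*$, respectively.

**Representation.** Every edge of a circulation lies on a directed cycle, so each connected component is irreducible. For an edge $e=(k,l)$, the difference $p_t(i,k)-p_t(i,l)$ therefore decays exponentially in $t$. Set
$$\varphi^e_i=\int_0^\infty\big(p_t(i,k)-p_t(i,l)\big)\,dt .$$
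Then $-A\varphi^e=\mathbf 1_k/\mu_k-\mathbf 1_l/\mu_l$, which is the required equation. The semigroup identity $p_{2t}(i,k)=\sum_z\mu_zp_t(i,z)p_t(z,k)$ gives
$$\nabla\varphi^e(e')=2\sum_z\mu_z\int_0^\infty\nabla[p_t(\cdot,z)](e')\ \nabla[p_t(z,\cdot)](e)\,dt .\tag{7}$$

**Entropy dissipation.** Fix $z$ and let $r=p_t(\cdot,z)$. For $t>0$, this density is positive on the component of $z$ and zero elsewhere. The entropy $H(t)=\sum_i\mu_ir_i\log r_i$ is nonnegative, and $H(0)=\log(1/\mu_z)$. Summing over that component and using $\log x\le2(\sqrt x-1)$,
$$\begin{aligned}H'(t)&=\sum\lambda_{ij}(r_j-r_i)\log r_i=\sum\lambda_{ij}r_j\log\frac{r_i}{r_j}\\&\le2\sum\lambda_{ij}\big(\sqrt{r_ir_j}-r_j\big)=-\|\nabla\sqrt r\|_\lambda^2 .\end{aligned}$$

By Cauchy–Schwarz and the choice of $\mu$,
$$\Big(\sum_e\lambda_ev_e|\nabla r(e)|\Big)^2\le2\sum_{i\ne j}\lambda_{ij}v_{ij}^2(r_i+r_j)\cdot\|\nabla\sqrt r\|_\lambda^2\le8\Big(\sum_i\mu_ir_i\Big)\big(-H'(t)\big).$$
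Since $\sum_i\mu_ir_i=1$, integration yields
$$\int_0^\infty\Big(\sum_e\lambda_ev_e\big|\nabla[p_t(\cdot,z)](e)\big|\Big)^2dt\le8\log\frac1{\mu_z}.$$
Applying the same argument to the reversed circulation gives this bound with $u$ and $p_t(z,\cdot)$.

Insert (7) into the left side of (5), and apply Cauchy–Schwarz in $t$. The result is at most
$$16\sum_z\mu_z\log\frac1{\mu_z}\le16\log K.\qquad∎$$

## C Proof of Theorem 3.2

**Offline phase.** By Fact A.2 and a union bound, with probability at least $1-\delta/2$, every first-half empirical measure is within $d_{\mathcal H}$-distance $\varepsilon/8$ of its population. On this event,
$$|P_ih_{ij}-P_jh_{ij}|\ge d_{\mathcal H}(P_i,P_j)-\varepsilon/2\ge d_{\mathcal H}(P_i,P_j)/2 .$$
Given $\Phi$, apply Hoeffding's inequality to the at most $K^3$ coordinates of the $y_i$. With probability at least $1-\delta/2$, we have $\|y_i-P_i\Phi\|_\infty\le\eta$ for all $i$. On both events,
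$$d_{ij}\ge d_{\mathcal H}(P_i,P_j)/3\ge\varepsilon/3 .$$

If $d_{\mathcal H}(Q,P_i)\le\eta$, then $\|Q\Phi-y_i\|_\infty\le2\eta\le\rho_{ij}$ for every $j\neq i$. Also, $b_{ij}\rho_{ij}$ is at most half the right side of (2). Therefore
$$Q(f_i-f_j)\ge\frac12\Big(d_{ij}^2+\frac{b_{ij}^2}{4D^2}\Big)\ge\max\Big\{b_{ij}\rho_{ij},\ \frac{\varepsilon^2}{18}\Big\}.\tag{8}$$

On the unit cube, $F_i-F_j$ ranges over an interval of length $b_{ij}$. It takes both signs there, at $y_i$ and $y_j$. Thus $|f_i-f_j|\le b_{ij}$, and (1) is a classifier. Since $d_{ij}\le1$, (3) gives $b\le2D^2$. The separability statement now follows from (8).

**Errors.** Let the stream have label $\theta$, and put $A=\log(K/\alpha)$. For $j\ne\theta$, (8) shows that $Z_t=(f_j-f_\theta)(X_t)/b_{\theta j}$ satisfies Fact A.1 with $\rho=\rho_{\theta j}$. Hence $j$ ever wins with probability at most $\alpha/K$. A union bound proves both the level and the identification guarantee.

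**Stopping time.** Let $\theta\ne0$ and $\rho=\min_{j\ne\theta}\rho_{\theta j}$. For $n\ge2A/\rho^2$ we have $A/(8\rho_{\theta j})\le n\rho_{\theta j}/2$. Fact A.1 then gives
$$\mathbb P(\tau>n)\le\mathbb P(\theta\text{ does not win at time }n)\le Ke^{-n\rho^2/2}.$$
Since $K\le e^A$, summing over $n$ gives $\mathbb E[\tau]\le CA/\rho^2$. Finally, $\rho\ge\min_{j\ne\theta}d_{\mathcal H}(P_\theta,P_j)/(6D)$. ∎

## D Proof of Theorem 3.3

By (3) and (4), the scores of Section 4 tolerate every $\eta<\varepsilon/D$. Together with (1), this proves the lower bound.

For the upper bound, it suffices to construct a tuple of at most $K$ distributions, since point masses on new symbols can fill the remaining labels. Two distributions at distance $\varepsilon$ are both within $\varepsilon/2$ of their midpoint, so $\eta^*\le\varepsilon/2$. After enlarging $C$, we may thus assume that $\min(K,1/\varepsilon)$ is large in Section D.1, and that $K$ is large in Section D.2.

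### D.1 Electrical currents

By Fact A.3 and Bertrand's postulate, there is a connected, 4-regular, edge-transitive graph with $n\le\min\{K,1/(16\varepsilon)\}$ vertices and girth $\gamma\ge c\log\min(K,1/\varepsilon)$. Orient its $2n$ edges arbitrarily.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{2n}$ onto the space of gradients $\nabla\psi$. This space has dimension $n-1$, so edge-transitivity gives $\Pi_{ee}=(n-1)/(2n)<1/2$.

The unit current $I^{ij}$ is the unique gradient with $\langle I^{ij},\nabla\psi\rangle=\psi_i-\psi_j$ for all $\psi$. For an edge $e=(i,j)$, it equals $\Pi\mathbf 1_e$.

**Currents are long.** Write $\Pi\mathbf 1_e=\nabla v$. The potential $v$ is harmonic away from the endpoints of $e$. By the maximum principle, its oscillation is $\Pi_{ee}$. Therefore, for all $i,j,e$,
$$|I^{ij}(e)|=|\langle I^{ij},\Pi\mathbf 1_e\rangle|=|v_i-v_j|<1/2 .$$

A gradient flow has no directed cycle. For $i\ne j$, the current $I^{ij}$ is thus a convex combination of simple paths from $i$ to $j$, without cancellation. At most one such path is shorter than $\gamma/2$, and its weight is at most $1/2$ by the last display. Hence $\|I^{ij}\|_1\ge\gamma/4$.

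**The tuple.** Let $\beta=16n\varepsilon/\gamma\le1$. For $\|y\|_\infty\le1$, define a distribution on the $4n$ symbols $(e,\pm)$ by
$$M(y)(e,\pm)=\frac{1\pm\beta y_e}{4n},\qquad\text{so that}\qquad\mathrm{TV}\big(M(y),M(y')\big)=\frac{4\varepsilon}\gamma\|y-y'\|_1 .$$
Fix a vertex $o$, and put $y_i=I^{io}$ and $P_i=M(y_i)$. Since $y_i-y_j=I^{ij}$, the tuple is $\varepsilon$-distinguishable.

For each edge $e=(i,j)$, let
$$Q_e=M(y_i-\mathbf 1_e/2),\qquad Q_e'=M(y_j+\mathbf 1_e/2).$$
These are at distance $2\varepsilon/\gamma$ from $P_i$ and $P_j$, respectively.

**The obstruction.** For any scores, the expectation $M(y)f_i$ has the form $c_i+\langle w_i,y\rangle$. Let $W$ be the square matrix whose row $e=(i,j)$ is $w_i-w_j$. Each column of $W$ is a gradient, so $\Pi W=W$. Consequently,
$$\sum_{e=(i,j)}\big[Q_e(f_i-f_j)+Q'_e(f_j-f_i)\big]=\sum_{e=(i,j)}\langle w_i-w_j,\Pi\mathbf 1_e-\mathbf 1_e\rangle=\operatorname{tr}(W\Pi)-\operatorname{tr}W=0 .$$
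If the scores tolerated mismatch $2\varepsilon/\gamma$, every term on the left would be positive. Hence $\eta^*\le2\varepsilon/\gamma$.

### D.2 Nearly disjoint distributions

Fix an integer $m\ge20$. We construct a $0.9$-distinguishable tuple, two random labels $I\ne J$, and an observation $X$ with the following properties:

- $(I,X)$ and $(J,X)$ have the same law.
- The law of $X$ given $(I,J)$ is within $1/m$ of $P_I$.

The first property gives $\mathbb E[f_I(X)-f_J(X)]=0$. By the second, this expectation would be positive if $f$ tolerated mismatch $1/m$. So no scores tolerate that mismatch.

**The tuple.** Choose a prime $q\in[20m^2,40m^2]$ and disjoint sets $U_s\subset\mathbb F_q$, $s\in\mathbb Z_m$, each of size $20m$. An observation consists of a block index $s$ and a word of length $m-1$ with letters in $U_s\times\mathbb F_q$. A label consists of three parts:

- A phase $l\in\mathbb Z_m$. It gives block $s$ the age $r_s=(l-s)\bmod m\in\{0,\dots,m-1\}$.
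- For each block of positive age, a prefix $v_s$ of length $r_s-1$.
- A polynomial $\phi$ over $\mathbb F_q$ of degree less than $m^2$. Its $m$ lowest coefficients are arbitrary. The others list the $(m-1)(m-2)$ field elements of the prefixes, followed by zeros.

The pair $(l,\phi)$ determines the label, so there are at most $mq^{m^2}$ labels.

Under a given label, the block $s$ is uniform. If $r_s=0$, the word is uniform. Otherwise it starts with $v_s$, continues with $(u,\phi(u))$ for a uniform $u\in U_s$, and ends with independent uniform letters.

**Separation.** We bound the overlap $1-\mathrm{TV}$ between two distinct labels.

If their phases differ, every block has two different ages $r<r'$. Letter $r'$ lies on the graph of a fixed polynomial under one label, and is uniform under the other. The overlap is therefore at most $1/q$.

If their phases agree, their polynomials differ and agree at fewer than $m^2$ points. Looking at letter $r_s$ in each block of positive age bounds the overlap by
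$$\frac1m+\frac{m^2}{m\cdot20m}\le0.1 .$$

**The coupling.** Draw $J$ by choosing its phase $l$, its prefixes and its low coefficients uniformly. Draw independent uniform $u_s\in U_s$. Let $v_s^+$ be $v_s$ followed by $(u_s,\phi(u_s))$, or the empty word if $r_s=0$.

The points $u_s$ are distinct, and the $m$ low coefficients are uniform. Hence the values $\phi(u_s)$ are independent and uniform given the phase, the prefixes and the $u_s$. Given the phase, the words $v_s^+$ are therefore independent and uniform.

Let $s^*$ be the block of age $m-1$. Give $I$ the phase $l+1$, the prefixes $v_s^+$ for $s\ne s^*$, and fresh uniform low coefficients. Then $I\ne J$, and $I$ has the same law as $J$.

To draw $X$, choose $s$ uniformly. If $s\ne s^*$, draw the word from block $s$ of $P_I$. If $s=s^*$, use the word $v^+_{s^*}$. We check three conditional laws.

- **Given $(I,J)$**, the law of $X$ differs from $P_I$ only in block $s^*$, which has mass $1/m$.
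- **Given $I$**, the word $v^+_{s^*}$ is uniform, and block $s^*$ has age zero. So $X\sim P_I$.
- **Given $J$**, the word in block $s$ starts with $v_s^+$. All later letters are independent and uniform, because the low coefficients of $I$ are fresh. So $X\sim P_J$.

This proves both required properties.

Finally, replace $X$ by a fixed new symbol with probability $1-\varepsilon/0.9$, independently of everything else. Separation becomes at least $\varepsilon$, and the mismatch becomes at most $\varepsilon/(0.9m)$. The largest $m$ with $m(40m^2)^{m^2}\le K$ satisfies $m\ge c\sqrt{\log K/\log\log K}$, which gives the second upper bound. ∎

## E Proof of Proposition 3.4

**Margin $\varepsilon/(2K^2)$.** Let $s_{ik}=\operatorname{sign}(p_i-p_k)$ and $f_i=\sum_k(s_{ik}-P_ks_{ik})$. Since $s_{jj}=0$,
$$P_if_i=\sum_k\|p_i-p_k\|_1,\qquad P_if_j\le\sum_{k\ne j}\|p_i-p_k\|_1 .$$
Thus $P_i(f_i-f_j)\ge2\varepsilon$. As $|f_i|\le2K$, we may apply (1) with $b=4K$.

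**Margin $\varepsilon^2/(2K)$.** We use a smoothed logarithmic score. Let $\mu=K^{-1}\sum_iP_i$, $u_i=\log(1+dP_i/d\mu)$ and $f_i=u_i+\mu u_i$. Then $f_i\ge0$, and concavity gives $\bar f\le2\log2<2$. By Pinsker's inequality,
$$P_i(f_i-f_j)=2\,\mathrm{KL}\Big(\frac{P_i+\mu}2\,\Big\|\,\frac{P_j+\mu}2\Big)\ge\varepsilon^2 .$$
Apply (1) with $b=2$.

**Converse.** Let $n=\min\{K,\lfloor1/\varepsilon\rfloor\}$. On $[0,2\pi)$ with the uniform probability measure, take the first $K$ of the densities
$$p_{a,k}(x)=1+n\varepsilon\cos(ax+2\pi k/n),\qquad a=1,2,\dots,\quad k\in\mathbb Z_n,$$
ordered by frequency $a$.

Two densities with the same frequency are at total variation distance at least $(2n\varepsilon/\pi)\sin(\pi/n)\ge\varepsilon$. Different frequencies occur only if $n\ge4$. In that case, integrating against one of the two cosines gives distance at least $n\varepsilon/4\ge\varepsilon$.

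At least $K/2$ labels belong to frequencies for which all $n$ phases are present. For each such label, sum its margins against its two neighboring phases. Every separable classifier then satisfies
$$K\Delta(g)\le\sum_{a,k}\int\big(2p_{a,k}-p_{a,k-1}-p_{a,k+1}\big)\,g_{a,k}\le n\varepsilon\Big(\frac{2\pi}n\Big)^2,$$
where we used $\sum_{a,k}g_{a,k}\le1$. Hence
$$\Delta(g)\le\frac{4\pi^2\varepsilon}{nK}\le8\pi^2\max\Big\{\frac{\varepsilon^2}K,\ \frac{\varepsilon}{K^2}\Big\}.\qquad∎$$
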